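# Landau Damping of Natural Policy Gradient in Zero-Sum Markov Games with Continuous State

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask what natural policy gradient descent/ascent does in a continuous-state zero-sum Markov game when it is run with no averaging, optimism, regularization or inner loop. We show that the critic can converge although the actor does not. Different states cycle at different frequencies, and their errors cancel under the Gaussian transition kernel.

For the continuous-time dynamics in two-action games with mixed equilibria, we prove that $\|Q_t-Q^*\|_\infty\le Ce^{-c\sqrt t}$, while the current policy stays exploitable at every state. The time-averaged policy converges at rate $O(1/t)$. We assume smooth data, a frequency that is monotone in one state coordinate, and either weak control of the drift or a start near the equilibrium. This separation of actor and critic cannot occur in the corresponding finite-state games with full-rank transitions. A variant of the result covers win–lose games with any number of actions.

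## 1 Introduction

Natural policy gradient (NPG) cycles in a zero-sum matrix game with a fully mixed equilibrium [Mertikopoulos et al., 2018]. Methods for zero-sum Markov games therefore modify it (Table 1). For continuous state and Gaussian noise, Zhou et al. [2024] freeze the critic, average an inner loop of NPG steps, and add a best-response stage.

In their spectral dynamic embedding, the critic depends on the policies only through Gaussian averages over a continuum of states. This suggests a question.

*Can averaging over states do the work of averaging over time, so that the critic of unmodified NPG converges while the policies keep cycling?*

We show that it can. The mechanism is the phase mixing behind Landau damping in plasmas. Our contributions are as follows.

1. We prove that the critic of plain NPG converges to $Q^*$ in the last iterate at rate $e^{-c\sqrt t}$, while the Nash gap of the current policy stays bounded below. The effect needs a continuum of states in the following sense: in the corresponding finite games with full-rank transitions, convergence of the critic forces convergence of the actor.
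2. We control the feedback from critic to policies for all time. This feedback changes each state's frequency and can bring the states back into phase. We handle it by measuring Gevrey regularity in the variable $\log t$ and labelling states by their current frequency.

The main theorem concerns continuous time, exact evaluation and two actions, and it is perturbative. It describes the plain dynamics and does not propose a faster general solver.

| Reference | State space | Change to plain descent/ascent | What converges |
|---|---|---|---|
| Wei et al. [2021] | Finite | Optimism, slow critic | Policy |
| Zhang et al. [2022] | Finite | Averaged critic | Averaged policy |
| Cen et al. [2023] | Finite | Optimism, entropy, slow critic | Policy |
| Zhou et al. [2024] | Continuous | Frozen critic, averaging, best response | Outer-loop policy |
| **This work** | Continuous | **None** | **Critic** and averaged policy |

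Table 1: Convergence mechanisms in zero-sum Markov games. The earlier results hold in discrete time and for any finite action set.

### 1.1 Related works

**Cycling in zero-sum games.** The Hamiltonian structure and recurrence of the matrix-game dynamics are known [Hofbauer, 1996, Mertikopoulos et al., 2018]. With three actions the motion can be chaotic [Sato et al., 2002]. Oscillations also occur with a continuum of actions [Mourrat and Pillaud-Vivien, 2026]. In a Markov game the payoff matrices move with the policies, so the usual regret argument does not even give convergence of time averages. We know of no earlier result that obtains convergence from differences between states.

**Spectral dynamic embedding.** The embedding was developed for control by Ren et al. [2023] and for games by Zhou et al. [2024]. We use it without truncation.

**Landau damping.** Nonlinear damping was proved for plasmas by Mouhot and Villani [2011] and Bedrossian et al. [2016], and for the Kuramoto model by Fernandez et al. [2016] and Dietert [2016]. Their interactions commute with rotation of the angle, and Kuramoto frequencies are fixed. Our system has neither property. For closed orbits without this symmetry, Faou et al. [2021] prove linear damping, and Chaturvedi and Luk [2024] prove nonlinear mixing over long finite times.

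We borrow the shrinking radius of regularity from this literature, solution-dependent coordinates from Bedrossian and Masmoudi [2015], and the use of a scaling vector field from Klainerman [1985].

## 2 Background and Preliminaries

Section 2.1 describes the games, and Section 2.2 the smoothness class.

### 2.1 Markov games with Gaussian noise

The state space is $\mathbb R^d$, both players have a finite action set $\mathcal A$, and $\gamma\in(0,1)$. Player 1 maximizes, and player 2 minimizes, the discounted sum of a Borel reward $r(s,a,b)\in[-1,1]$.

**Assumption 1 (Gaussian Dynamics).** The next state has law $\mathcal N(f(s,a,b),\sigma^2I_d)$, where
$$f(s,a,b)=f_0(s)+\kappa f_1(s,a,b),$$
$f_0,f_1$ are bounded Borel functions, and $\kappa\in(0,1]$ is the strength of control.

For a pair of stationary policies $\pi=(x,y)$, let $V^\pi,Q^\pi$ be its value functions. We extend $Q(s,\cdot,\cdot)$ bilinearly to mixed actions. The minimax values $V^*,Q^*$ are given by the contraction of Shapley [1953]. The Nash gap is
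$$\mathrm{Gap}_\pi(s)=\sup_{x'}V^{x',y}(s)-\inf_{y'}V^{x,y'}(s).$$

Let $(KV)(\mu)=\mathbb E\,V(\mu+\sigma Z)$ with $Z$ standard normal. Then
$$Q^\pi(s,a,b)=r(s,a,b)+\gamma\,(KV^\pi)(f(s,a,b)).\tag{1}$$
The spectral dynamic embedding is an expansion of the last term in features of $f(s,a,b)$.

### 2.2 Gevrey functions

Write $s=(\tan\xi,s_\perp)$ with $|\xi|<\pi/2$. A function of $\xi$, and possibly of further real variables, is *Gevrey with constant $C$* if
$$|\partial^ph|\le C^{|p|+1}(|p|!)^2\qquad\text{for every multi-index }p.$$
The variable $s_\perp$ is only a parameter. It is never differentiated, and bounds are uniform in it. Examples are polynomials in $\arctan s_1$ and bounded rational functions of $s_1$.

Gevrey functions extend smoothly to $\xi=\pm\pi/2$. We use the standard facts that the class is closed under sums, products and composition, and under inversion of a one-variable function whose derivative is bounded away from zero [Komatsu, 1979]. The resulting constants depend only on those of the inputs.

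## 3 Plain Natural Policy Gradient

### 3.1 The flow

Write $\pi_t=(x_t,y_t)$, $V_t=V^{\pi_t}$ and $Q_t=Q^{\pi_t}$. The small-step limit of the multiplicative update in Zhou et al. [2024, Section 3.3], with exact evaluation, is
$$x_t(a|s)\propto x_0(a|s)\,e^{\int_0^tQ_\tau(s,a,y_\tau)d\tau},\qquad y_t(b|s)\propto y_0(b|s)\,e^{-\int_0^tQ_\tau(s,x_\tau,b)d\tau}.\tag{2}$$
In logits, this is an ODE on the space of bounded Borel functions. Its vector field is smooth, bounded and Lipschitz, since $V^\pi=(\mathrm{Id}-\gamma\mathbb P^\pi)^{-1}r^\pi$. Hence it has a unique global solution, smooth in $t$.

### 3.2 Cycles and their frequencies

Until Section 5, let $\mathcal A=\{0,1\}$. Identify $x,y$ with the probabilities of action 1, and let $z\in\mathbb R^2$ be their logits. Fix a constant $\Lambda\ge2$.

**Assumption 2 (Mixed Equilibrium).** At every state,
$$Q^*(s,x,y)=V^*(s)+k(s)\,(x-x^*(s))(y-y^*(s)),$$
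with $|k|\ge1/\Lambda$ and $x^*,y^*\in[1/\Lambda,1-1/\Lambda]$.

Every $2\times2$ game with a fully mixed equilibrium has this form, so the assumption adds only uniformity.

If $Q_t$ is replaced by $Q^*$, then (2) becomes $\dot z=k\,(y-y^*,\,x^*-x)$. The nonconstant orbits of this flow are closed curves around $z^*(s)$. Let $\omega_0(s)$ be $2\pi\,\mathrm{sign}\,k(s)$ divided by the period of the orbit through $z_0(s)$.

## 4 Theoretical Results

We write the initial logits as $z_0=z^*+\eta\,\zeta_0$, with $\eta\in(0,1]$.

**Assumption 3 (Regularity).** The functions $r,f_0,f_1,\zeta_0$ are Gevrey with constant $\Lambda$, and $\|\zeta_0(s)\|\ge1/\Lambda$ for all $s$.

**Assumption 4 (Frequency Spread).** $|\partial_\xi\omega_0(s)|\ge1/\Lambda$ for all $s$.

**Theorem 1.** *There are $\varepsilon_0,c,C>0$, depending only on $\Lambda,\gamma,\sigma,d$, such that if Assumptions 1–4 hold and $\kappa\eta\le\varepsilon_0$, then for all $t>0$:*

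1. *The critic converges:*
$$\|Q_t-Q^*\|_\infty\le C\eta^2e^{-c\sqrt t}.$$
*The policy pair that solves the matrix games $Q_t(s,\cdot,\cdot)$ has Nash gap at most $C\eta^2e^{-c\sqrt t}$ at every state.*
2. *The actor does not converge to equilibrium: $\mathrm{Gap}_{\pi_t}(s)\ge c\eta$ at every state.*
3. *The average $\bar\pi_t=\frac1t\int_0^t\pi_\tau d\tau$ has Nash gap at most $C\eta/t$ at every state.*

Only the product $\kappa\eta$ must be small. The theorem thus covers weak control from a distant start, such as the uniform policy, and full control from a nearby start. Any discount factor is allowed.

The first two conclusions are incompatible in a typical finite game.

**Proposition 1.** *Consider (2) in a finite-state game satisfying Assumption 2, whose $4|\mathcal S|\times|\mathcal S|$ transition matrix has full column rank. If $Q_t\to Q^*$, then $\pi_t\to\pi^*$.*

To prove Theorem 1, we view each state as an oscillator with angle $\theta$ and energy $I$. Put
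$$\varepsilon=\kappa\eta,\qquad v_t=\eta^{-2}K(V_t-V^*).$$
We regard $v_t$ as an element of $\mathcal X$, the Banach space of bounded holomorphic functions on $\{\mu\in\mathbb C^d:\|\mu\|<2\Lambda+1\}$ that are real at real points.

**Lemma 1 (Oscillator Form).** *There are coordinates $(\theta,I)\in(\mathbb R/2\pi\mathbb Z)\times(0,\infty)$ and constants $I_\pm>0$ with $2I_-\le I_0(s)\le I_+/2$ such that, while $I_t\in[I_-,I_+]$,*
$$\dot\theta=\omega(s,I)+\varepsilon A(s,\theta,I)v_t,\qquad\dot I=\varepsilon B(s,\theta,I)v_t,\tag{3}$$
$$v_t=\mathcal RK\big[g(\cdot,\theta_t,I_t)+\varepsilon P(\cdot,\theta_t,I_t)v_t\big].\tag{4}$$
*Here $\mathcal R$ is a bounded operator on $\mathcal X$, and $A,B,P$ take values in $\mathcal X^*$. The functions $\omega,1/\omega,g,A,B,P,\theta_0,I_0$ are Gevrey, and $\omega(s,I_0(s))=\omega_0(s)$. The function $g$ has zero $\theta$-mean for every $(s,I)$. All constants depend only on $\Lambda,\gamma,\sigma,d$.*

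When $\varepsilon=0$, equation (4) is an oscillatory integral and decays. The difficulty for $\varepsilon>0$ is the *echo*. A critic error at time $\tau$ changes the frequencies, and so shifts the phases at time $t$ by $t-\tau$ times as much. Harmonic $l$ at time $\tau$ and harmonic $j$ at time $t$ line up across all states when $jt=l\tau$. A direct estimate therefore contains terms like $\varepsilon t\,\|v_{jt/l}\|$ and does not close.

Our proof has three steps.

1. Polynomial decay of $v$ in a Gevrey norm in $\log t$ bounds all state averages in the same norm (Lemmas C.1 and C.2).
2. The frequencies stay away from zero, so a small loss in the radius of that norm buys rapid decay (Lemma D.1).
3. This rapid decay removes the echoes of all times before $t-t^{7/8}$. Echoes from later times involve only high harmonics and are negligible (Lemma D.2).

Appendices A–D prove Lemma 1 and Theorem 1. Appendix E proves the propositions.

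## 5 A Variant with Many Actions

Periodic orbits are not needed when the stage game matters only through who wins. The equilibrium is then myopic, but the policy dynamics need not be integrable.

**Proposition 2.** *Let $W\in\{0,1\}^{\mathcal A\times\mathcal A}$, and let*
$$r=r_0(s)+r_1(s)W_{ab},\qquad f=f_0(s)+\kappa f_1(s)W_{ab}.$$
*Suppose that $r_1,f_0,f_1$ and their first two $\xi$-derivatives are bounded by $\Lambda$, and that $r_1\ge1/\Lambda$ and $\partial_\xi r_1\ge1/\Lambda$. There are $\kappa_0,C>0$, depending only on $\Lambda,\gamma,\sigma,d$, such that for $\kappa\le\kappa_0$ the flow (2) from uniform policies satisfies*
$$\|Q_t-Q^*\|_\infty\le C\log|\mathcal A|/t.$$

## 6 Examples

Take any Gevrey $f_0,f_1$, and let
$$r(s,a,b)=k(s)\big(a-\tfrac13\big)\big(b-\tfrac13\big),\qquad k(s)=1+\tfrac12\arctan s_1,\qquad\zeta_0=(\log2,\log2).$$
Then $Q^*=r$, and $\eta=1$ gives the uniform initial policy. The frequency $\omega_0$ is $1+\xi/2$ times a positive constant that is bounded below uniformly in $\eta$. So Assumptions 1–4 hold.

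After enlarging $\Lambda$, they also hold for all small Gevrey perturbations of $r$. This follows from (1), since $V^*$ is Lipschitz in $r$. For these nearby games the equilibrium in general depends on the dynamics.

Now take $k\equiv1$ instead. The policy remains the same at all states, and
$$Q_t-Q^*=\frac{\gamma}{1-\gamma}\big(x_t-\tfrac13\big)\big(y_t-\tfrac13\big)$$
is periodic and not identically zero. Thus Assumption 4 cannot simply be dropped.

## 7 Conclusion

In this paper, we showed that a continuum of states can make the critic of plain NPG converge while every state's policy keeps cycling. We have not treated frequencies with critical points, large $\kappa\eta$, general games with three or more actions, or fixed step sizes with sampled critics.

## References

J. Bedrossian and N. Masmoudi. Inviscid damping and the asymptotic stability of planar shear flows in the 2D Euler equations. *Publ. Math. IHÉS*, 2015.

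J. Bedrossian, N. Masmoudi, and C. Mouhot. Landau damping: paraproducts and Gevrey regularity. *Annals of PDE*, 2016.

S. Cen, Y. Chi, S. Du, and L. Xiao. Faster last-iterate convergence of policy optimization in zero-sum Markov games. *ICLR*, 2023.

S. Chaturvedi and J. Luk. Linear and nonlinear phase mixing for the gravitational Vlasov–Poisson system under an external Kepler potential. arXiv preprint, 2024.

H. Dietert. Stability and bifurcation for the Kuramoto model. *J. Math. Pures Appl.*, 2016.

E. Faou, R. Horsin, and F. Rousset. On linear damping around inhomogeneous stationary states of the Vlasov-HMF model. *J. Dynam. Differential Equations*, 2021.

B. Fernandez, D. Gérard-Varet, and G. Giacomin. Landau damping in the Kuramoto model. *Ann. Henri Poincaré*, 2016.

J. Hofbauer. Evolutionary dynamics for bimatrix games: a Hamiltonian system? *J. Math. Biol.*, 1996.

S. Klainerman. Uniform decay estimates and the Lorentz invariance of the classical wave equation. *Comm. Pure Appl. Math.*, 1985.

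H. Komatsu. The implicit function theorem for ultradifferentiable mappings. *Proc. Japan Acad. Ser. A*, 1979.

P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.

C. Mouhot and C. Villani. On Landau damping. *Acta Math.*, 2011.

J.-C. Mourrat and L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.

Z. Ren, T. Ren, H. Ma, N. Li, and B. Dai. Stochastic nonlinear control via finite-dimensional spectral dynamic embedding. arXiv:2304.03907, 2023.

Y. Sato, E. Akiyama, and J. D. Farmer. Chaos in learning a simple two-person game. *PNAS*, 2002.

L. S. Shapley. Stochastic games. *PNAS*, 1953.

C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. *COLT*, 2021.

R. Zhang, Q. Liu, H. Wang, C. Xiong, N. Li, and Y. Bai. Policy optimization for Markov games: unified framework and faster convergence. *NeurIPS*, 2022.

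C. Zhou, Z. Shen, C. Zhang, H. Zhao, and H. Qian. Solving zero-sum Markov games with continuous state via spectral dynamic embedding. *NeurIPS*, 2024.

## A Derivation of the Oscillator Form

Throughout the appendices, $C$ and $c$ depend only on $\Lambda,\gamma,\sigma,d$, and $\langle t\rangle=1+t$.

We have $Kh=\int w(s)h(s)\,d\xi\,ds_\perp$, where $w(s)\in\mathcal X$ is given by
$$w(s)(\mu)=(2\pi\sigma^2)^{-d/2}\sec^2\!\xi\;\exp\Big(-\sum_i(s_i-\mu_i)^2/2\sigma^2\Big).$$

**Lemma A.1.** *For all $n$, $\|\partial_\xi^nw(s)\|\le C^{n+1}(n!)^2e^{-c\|s_\perp\|^2}$, and $\partial_\xi^nw$ vanishes at $\xi=\pm\pi/2$.*

*Proof.* Let $u=\pi/2-|\xi|$, so that $1+|\tan\xi|\asymp1/u$. For a small absolute constant $c_0$, on the complex disc $|\xi'-\xi|\le c_0u$ we have
$$|\sec^2\xi'|\le Cu^{-2},\qquad|\tan\xi'-\tan\xi|\le(1+|\tan\xi|)/4.$$
Hence $\mathrm{Re}(\tan\xi'-\mu_1)^2\ge cu^{-2}-C$ there. Cauchy's estimate gives
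$$\|\partial_\xi^nw\|\le Cn!\,(c_0u)^{-n}u^{-2}e^{-c/u^2}e^{-c\|s_\perp\|^2}.$$
This tends to zero with $u$, and $u^{-n-2}e^{-c/u^2}\le C^{n+1}n!$. ∎

**Proof of Lemma 1.** By (1), $Q^*$ is Gevrey. The functions $k,kx^*,ky^*$ are linear combinations of its entries. By Assumption 2, $k,1/k,x^*,y^*,z^*$ are therefore Gevrey.

*Coordinates.* Write $z=z^*+\eta\zeta$ and $\Phi(u)=\log(1+e^u)$. Define $H=H_1(\zeta_1)+H_2(\zeta_2)$ by
$$H_i(\zeta_i)=\zeta_i^2\int_0^1(1-u)\,\Phi''(z_i^*+u\eta\zeta_i)\,du.$$
Then $H_1'=(x-x^*)/\eta$ and $H_2'=(y-y^*)/\eta$. The function $H$ is real-analytic in $(z^*,\eta,\zeta)$, including at $\eta=0$. It is strictly convex in $\zeta$, with minimum $0$ at $\zeta=0$.

For $I>0$, the curve $\{H=I\}$ is thus a periodic orbit of $\dot\zeta=(H_2',-H_1')$. It crosses the positive $\zeta_1$-axis once, transversally. Let $\Omega>0$ be its angular frequency, and let $\theta$ be $\Omega$ times the time since that crossing.

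By the implicit function theorem, $\Omega$, the map $(\theta,I)\mapsto\zeta$ and its inverse are analytic, jointly with $(z^*,\eta)$. The parameters $(z^*,\eta)$ range over a fixed compact set. Also $\zeta_0$ lies in a fixed compact subset of $\mathbb R^2\setminus\{0\}$, which gives $I_\pm$. For each $s_\perp$ we lift $\theta_0$ to a bounded real function of $\xi$.

*The actor.* Define $\ell_{ab}(s)\in\mathcal X^*$ by
$$\ell_{ab}v=\gamma\int_0^1\nabla v\big(f_0+u\kappa f_1(s,a,b)\big)\cdot f_1(s,a,b)\,du.$$
It is Gevrey by Cauchy's estimate and composition. By (1),
$$Q_t-Q^*=\gamma\eta^2v_t(f)=\gamma\eta^2v_t(f_0)+\eta^2\kappa\,\ell_{ab}v_t.\tag{5}$$
Writing $x_a,y_b$ for the action probabilities, (2) becomes
$$\dot\zeta=k\,(H_2',-H_1')+\varepsilon\Big(\sum_by_b(\ell_{1b}-\ell_{0b})v_t,\;-\sum_ax_a(\ell_{a1}-\ell_{a0})v_t\Big).$$
In the coordinates $(\theta,I)$ this is (3), with $\omega=k\Omega$.

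*The critic.* Put
$$g=kH_1'H_2',\qquad P=\sum_{a,b}\frac{x_ay_b-x_a^*y_b^*}{\eta}\,\ell_{ab},\qquad(\mathcal Ev)(s)=\sum_{a,b}x_a^*y_b^*\,v(f(s,a,b)).$$
The quotient in $P$ is analytic at $\eta=0$. The function $g$ is the derivative of $H_1$ along the unperturbed flow, so it has zero $\theta$-mean.

Since $V_t=Q_t(s,x_t,y_t)$, equation (5) gives
$$\eta^{-2}(V_t-V^*)=g+\gamma\mathcal Ev_t+\varepsilon Pv_t.$$
Applying $K$ yields (4), with $\mathcal R=\sum_{n\ge0}(\gamma K\mathcal E)^n$. This series converges because $\mathcal EK$ is a Markov operator.

All coefficients are built from Gevrey functions and from analytic functions on fixed compact sets, so they are Gevrey. ∎

Since $v_t$ is smooth in $t$, the solution of (3) is smooth in $(t,\xi)$ up to $\xi=\pm\pi/2$.

## B Gevrey Norms

For a function $h$ of some of the variables $(\xi,\theta,\alpha,I)$, where $\alpha$ is a second angle, let
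$$|h|_R=\sum_p\frac{R^{|p|}}{p!\,|p|!}\sup\|\partial^ph\|.$$
This norm is submultiplicative by Leibniz's rule. For $R'<R$ and fixed $p$, we have $|\partial^ph|_{R'}\le C_{p,R,R'}|h|_R$.

Only finitely many fixed Gevrey functions appear below. We fix $R$ so small that all of them have $|\cdot|_R\le C$. For $w$, at fixed $s_\perp$, the bound is $Ce^{-c\|s_\perp\|^2}$.

Fix an integer $N\ge1$. **No constant will depend on $N$.** For a smooth Banach-valued function $u(\nu)$ defined near $\nu=0$, put
$$\|u\|_\lambda=\sum_{n=0}^N\frac{\lambda^n}{(n!)^2}\|\partial_\nu^nu(0)\|,\qquad[u]_\lambda=\|u-u(0)\|_\lambda.$$
Let $\|u\|_\lambda^-$ be the same sum stopped at $N-1$. For a function of time, $\|u_t\|_\lambda$ denotes the norm of $\nu\mapsto u_{e^\nu t}$.

**Lemma B.1.**

*(a) Both $\|\cdot\|_\lambda$ and $\|\cdot\|_\lambda^-$ are submultiplicative.*

*(b) If $u=(u_i)$ has scalar components and $q=\max_i[u_i]_\lambda\le R'$, then*
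$$\|h(u)\|_\lambda\le|h|_{R'},\qquad[h(u)]_\lambda\le(q/R')\,|h|_{R'}.$$

*(c) If $0<\lambda'<\lambda\le1$ and $\delta=\lambda-\lambda'$, then*
$$\|\partial_\nu u\|^-_{\lambda'}\le\frac{\|u\|_\lambda}{\lambda'\delta^2},\qquad\|u\|_{\lambda'}\le\|u\|_{\lambda'}^-+e^{-\delta N}\|u\|_\lambda.$$

*Proof.* The $n$th Taylor coefficient has weight $\lambda^n/n!$, and these weights are submultiplicative. This gives (a).

For positive integers $n_1,\dots,n_j$ we have $(\sum n_i)!\ge j!\prod n_i!$. Hence $\|(u-u(0))^p\|_\lambda\le q^{|p|}/|p|!$. Inserting this in the Taylor expansion of $h$ at $u(0)$ gives (b).

Part (c) follows termwise from $(\lambda'/\lambda)^n\le e^{-\delta n}$ and $n^2e^{-\delta n}\le\delta^{-2}$. ∎

## C Phase Mixing Estimates

We will choose small constants $\lambda_0\le1/2$ and $\varepsilon_1$. For $0<\lambda\le2\lambda_0$ and an integer $0\le m\le160$, say that $\mathrm D(T,\lambda,m)$ holds if
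$$\varepsilon\int_0^T\langle\tau\rangle^{m+2}\|v_\tau\|_\lambda\,d\tau\le\varepsilon_1.$$
By (3), this gives $|I_\tau-I_0|\le C\varepsilon_1$ on $[0,T]$. So for small $\varepsilon_1$, Lemma 1 applies up to time $T$ and slightly beyond.

**Lemma C.1 (Frequency Coordinates).** *Assume $\mathrm D(T,\lambda,m)$ and fix $s_\perp$. For $\nu$ near $0$, the map*
$$\xi\mapsto\varrho=e^\nu\omega\big(\xi,I_{e^\nu T}(\xi)\big)$$
*is a diffeomorphism onto a bounded interval. Let $\Xi(\varrho,\nu)$ be its inverse, and for $\tau\le T$ put*
$$J_\tau=I_{e^\nu\tau}(\Xi),\qquad\phi_\tau=\theta_{e^\nu\tau}(\Xi)-\varrho\tau.$$
*Then each $u\in\{\Xi,\phi_\tau,J_\tau\}$ satisfies, at every fixed $\varrho$,*
$$[u]_\lambda\le R/4,\qquad\|\partial_\varrho^ju\|_\lambda\le C\quad(1\le j\le m+1).$$

*Proof.* **Invertibility.** Let
$$Y=\sup_{\tau\le T}\big(1+|\partial_\xi I_\tau|+|\partial_\xi\theta_\tau|/\langle\tau\rangle\big).$$
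Differentiating (3) in $\xi$ and integrating in time gives
$$|\partial_\xi(I_\tau-I_0)|\le C\varepsilon_1Y,\qquad|\partial_\xi\theta_\tau|\le C\langle\tau\rangle(1+\varepsilon_1Y).$$
So $Y\le C$ for small $\varepsilon_1$. Therefore $\partial_\xi[\omega(\xi,I_T)]$ is within $C\varepsilon_1$ of $\partial_\xi\omega_0$, and Assumption 4 gives invertibility.

**Integral equations.** Put $F=(\partial_I\omega)B$, so that $\frac d{dt}\omega(s,I_t)=\varepsilon Fv_t$. Integrating (3) gives
$$\begin{aligned}
\Xi&=\omega_0^{-1}\Big(e^{-\nu}\varrho-\varepsilon e^\nu\int_0^TFv\,d\tau'\Big),\\
J_\tau&=I_0(\Xi)+\varepsilon e^\nu\int_0^\tau Bv\,d\tau',\\
\phi_\tau&=\theta_0(\Xi)+\varepsilon e^\nu\int_0^\tau Av\,d\tau'-\varepsilon e^{2\nu}\int_0^T\min(\tau,\tau')\,Fv\,d\tau'.
\end{aligned}\tag{6}$$
Here $\omega_0^{-1}$ is the inverse function of $\xi\mapsto\omega_0$, which is Gevrey. Inside the integrals, $v=v_{e^\nu\tau'}$, and $A,B,F$ are evaluated at $(\Xi,\varrho\tau'+\phi_{\tau'},J_{\tau'})$. The large phase $\varrho\tau'$ does not depend on $\nu$.

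**The first bound.** For $\lambda'\le\lambda$, let
$$q(\lambda')=\sup_{\tau\le T}\max\big([\Xi]_{\lambda'},[\phi_\tau]_{\lambda'},[J_\tau]_{\lambda'}\big).$$
This function is continuous and $q(0)=0$.

Suppose $q(\lambda')\le R/4$. By Lemma B.1(b), $A,B,F$ have $\lambda'$-norm at most $C$. So every integral term in (6) has norm at most $C\varepsilon_1$. Also $[e^{-\nu}\varrho]_{\lambda'}\le C\lambda_0$. Applying Lemma B.1(b) to the three lines of (6) in turn gives
$$q(\lambda')\le C(\lambda_0+\varepsilon_1).$$
This is at most $R/8$ for small $\lambda_0,\varepsilon_1$. By continuity, $q(\lambda)\le R/8$.

**The second bound.** Let $Y_j$ be the supremum of $\|\partial_\varrho^ju\|_\lambda$ over the three functions and over $\tau\le T$. It is finite. Suppose $Y_1,\dots,Y_{j-1}\le C$.

By the chain rule and Lemma B.1(b), the $j$th $\varrho$-derivatives of $A,B,F$ at time $\tau'$ have norm at most $C(Y_j+\langle\tau'\rangle^j)$. Since $j+1\le m+2$, the $j$th derivative of every integral term in (6) has norm at most $C\varepsilon_1(Y_j+1)$.

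Differentiating the three lines in turn gives $Y_j\le C+C\varepsilon_1Y_j$. There are at most 161 induction steps, so one small $\varepsilon_1$ serves for all of them. ∎

The constants $\lambda_0,\varepsilon_1$ are now fixed. For $h(s,\theta,\alpha,I)$ with values in $\mathbb R$ or $\mathcal X^*$, and for $L\ge0$, define
$$\mathcal I_h(T,L)=\int w(s)\,h\big(s,\theta_T,\,L\omega(s,I_T),\,I_T\big)\,d\xi\,ds_\perp.$$
This is an element of $\mathcal X$ or an operator on $\mathcal X$, respectively. Its $\lambda$-norm is that of $\nu\mapsto\mathcal I_h(e^\nu T,e^\nu L)$.

**Lemma C.2 (Mixing).** *Assume $\mathrm D(T,\lambda,m)$ and $|h|_{R/2}\le1$. Then $\|\mathcal I_h(T,L)\|_\lambda$ is at most*

*(i) $C$, in all cases;*

*(ii) $C(\langle L\rangle/\langle T\rangle)^m$, if $h$ has zero $\theta$-mean;*

*(iii) $C\langle L\rangle^{-m}$, if $h$ is independent of $\theta$ and has zero $\alpha$-mean.*

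*Proof.* Fix $s_\perp$ and change variables from $\xi$ to $\varrho$. The inner integral becomes $\int\Psi(\varrho,\varrho T,\varrho L)\,d\varrho$, where
$$\Psi(\varrho,\beta,\alpha)=|\partial_\varrho\Xi|\,w(\Xi)\,h(\Xi,\beta+\phi_T,\alpha,J_T).$$
The derivative $\partial_\varrho\Xi$ has constant sign. By Lemma A.1, the extension of $\Psi$ by zero is smooth in all variables, including $\nu$. So neither differentiation in $\nu$ nor integration by parts produces boundary terms.

By Lemmas B.1 and C.1,
$$\|\partial_\varrho^j\Psi\|_\lambda\le Ce^{-c\|s_\perp\|^2}\qquad(0\le j\le m),$$
uniformly in $\beta,\alpha$. The case $j=0$ gives (i).

Let $\partial_\beta^{-1}$ be the zero-mean antiderivative on the circle, which is convolution with a bounded kernel. For $U(\varrho,\beta)$ with zero $\beta$-mean, $m$ integrations by parts give
$$\int U(\varrho,\varrho T)\,d\varrho=(-T)^{-m}\int(\partial_\varrho^m\partial_\beta^{-m}U)(\varrho,\varrho T)\,d\varrho.$$
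For (ii), take $U(\varrho,\beta)=\Psi(\varrho,\beta,\varrho L)$. Its $m$th $\varrho$-derivative has norm at most $C\langle L\rangle^me^{-c\|s_\perp\|^2}$. For (iii), use the same identity with $(\alpha,L)$ in place of $(\beta,T)$. When $T\le1$ in (ii), or $L\le1$ in (iii), use (i). ∎

## D Convergence Analysis

Put $\lambda(t)=\lambda_0(1+\langle t\rangle^{-1/8})$. In the next two lemmas, $\varepsilon$ is small, $T\le N^2$, and we assume
$$\|v_t\|_{\lambda(t)}\le\varepsilon^{-1/2}\langle t\rangle^{-20}\qquad(0\le t\le T).\tag{7}$$
Since $\lambda(\cdot)$ decreases, $\mathrm D(t,\lambda,16)$ then holds for all $t\le T$ and $\lambda\le\lambda(t)$, provided $\sqrt\varepsilon\le\varepsilon_1$.

For $h$ independent of $\alpha$, write $M_h(t)=\mathcal I_h(t,0)$. Equation (4) reads $v_t=\mathcal R(M_g(t)+\varepsilon M_P(t)v_t)$. By Lemma C.2(i), the last term can be absorbed, so
$$\|v_t\|_\lambda\le C\|M_g(t)\|_\lambda\qquad(t\le T,\ \lambda\le\lambda(t)).\tag{8}$$

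**Lemma D.1 (Trading Radius for Decay).** *For $t\le T$ and $\lambda_0/2\le\lambda\le\lambda(t)$,*
$$\|v_t\|_\lambda\le C\exp\big(-c(\lambda(t)-\lambda)\sqrt t\big).$$

*Proof.* Fix $t$. Let $\mathcal M(\lambda)$ be the supremum of $\|M_h(t)\|_\lambda$ over real $h$ with zero $\theta$-mean and $|h|_R\le1$. It is nondecreasing in $\lambda$. Lemma C.2(i) and (8) give
$$\mathcal M(\lambda(t))\le C,\qquad\|v_t\|_\lambda\le C\mathcal M(\lambda).$$
This settles $t=0$, so let $t>0$.

For such an $h$, put
$$\tilde h=\frac1\omega\,\partial_\theta^{-1}h,\qquad h^\sharp=(\partial_\theta\tilde h)A+(\partial_I\tilde h)B.$$
Then $\tilde h$ has zero mean, $|\tilde h|_R\le C$ and $|h^\sharp|_{R/2}\le C$. By (3), $\frac d{dt}M_{\tilde h}=M_h+\varepsilon M_{h^\sharp}v_t$. Equivalently,
$$M_h(e^\nu t)=\frac{e^{-\nu}}t\,\partial_\nu\big[M_{\tilde h}(e^\nu t)\big]-\varepsilon M_{h^\sharp}(e^\nu t)\,v_{e^\nu t}.$$
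Take $\|\cdot\|_{\lambda-\delta}^-$ of this identity, and use both parts of Lemma B.1(c) together with Lemma C.2(i). For $\lambda-\delta\ge\lambda_0/2$ we obtain
$$\mathcal M(\lambda-\delta)\le\Big(\frac C{t\delta^2}+e^{-\delta N}\Big)\mathcal M(\lambda)+C\varepsilon\,\mathcal M(\lambda-\delta).$$
Choose $\delta=C_1/\sqrt t$ with $C_1$ a large constant. Since $N\ge\sqrt t$ and $\varepsilon$ is small, this gives $\mathcal M(\lambda-\delta)\le\mathcal M(\lambda)/2$. Iterating downward from $\lambda(t)$, a total of $\lfloor(\lambda(t)-\lambda)/\delta\rfloor$ times, proves the claim. ∎

**Lemma D.2 (Control of Echoes).** *For $t\le T$, $\|v_t\|_{\lambda(t)}\le C\langle t\rangle^{-20}$.*

*Proof.* For $t\le2^8$, this follows from Lemma D.1. Otherwise put
$$\lambda=\lambda(t),\qquad L=t^{7/8}\le t/2,\qquad t_1=t-L.$$

**The distant past.** For $\tau\le t_1$, the inequality $1-u^{1/8}\ge(1-u)/8$ gives
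$$\lambda(\tau)-\lambda\ge\frac{\lambda_0}8\langle\tau\rangle^{-1/8}\,\frac{t-\tau}{\langle t\rangle}\ge c\langle\tau\rangle^{-1/4}.$$
For the last step, consider $\tau\le t/2$ and $\tau>t/2$ separately.

By Lemma D.1, $\|v_\tau\|_\lambda\le Ce^{-c\tau^{1/4}}$ on $[0,t_1]$. Hence $\mathrm D(t_1,\lambda,160)$ holds for small $\varepsilon$. With $\hat g(s,\theta,\alpha,I)=g(s,\theta+\alpha,I)$, Lemma C.2(ii) yields
$$\|\mathcal I_{\hat g}(t_1,L)\|_\lambda\le C(t^{-1/8})^{160}=Ct^{-20}.\tag{9}$$

**The recent past.** Differentiate $g(s,\theta_\tau+(t-\tau)\omega(s,I_\tau),I_\tau)$ in $\tau$ using (3), and integrate. This gives
$$M_g(t)=\mathcal I_{\hat g}(t_1,L)+\varepsilon\int_{t_1}^t\big[\mathcal I_{h_0}(\tau,t-\tau)+(t-\tau)\,\mathcal I_{h_1}(\tau,t-\tau)\big]v_\tau\,d\tau,\tag{10}$$
where
$$h_0=(\partial_\theta\hat g)A+(\partial_I\hat g)B,\qquad h_1=(\partial_\theta\hat g)F.$$
Both $h_0$ and $h_1$ have zero $\alpha$-mean, because $g$ has zero mean for every $I$.

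Split each $h_i$ into its $\theta$-mean and the remainder. Parts (iii) and (ii) of Lemma C.2, with $m=16$, give
$$\|\mathcal I_{h_i}(\tau,t-\tau)\|_\lambda\le C\big(\langle t-\tau\rangle^{-16}+t^{-2}\big)\qquad(t_1\le\tau\le t).$$
Scaling all times in (10) by $e^\nu$ introduces only the extra factors $e^\nu$ and $e^{2\nu}$, whose norms are bounded. By (7) and (9),
$$\|M_g(t)\|_\lambda\le Ct^{-20}+C\sqrt\varepsilon\,t^{-20}\int_0^L\langle u\rangle\big(\langle u\rangle^{-16}+t^{-2}\big)du\le Ct^{-20}.$$
Now apply (8). ∎

**Proof of Theorem 1.** At $t=0$, equation (4) gives $\|v_0\|_{\lambda(0)}=\|v_0\|\le C$. The function $t\mapsto\|v_t\|_{\lambda(t)}$ is continuous, since $N$ is finite. For small $\varepsilon$, Lemma D.2 strictly improves (7). Hence (7) holds on all of $[0,N^2]$.

Lemma D.1 with $\lambda=\lambda_0/2$ gives $\|v_t\|\le Ce^{-c\sqrt t}$ on that interval. Since $N$ was arbitrary, this holds for all $t$. Equation (5) then gives the bound on $Q_t-Q^*$.

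For the statements about policies, let
$$\Delta_\pi(s)=\max_aQ^*(s,a,y)-\min_bQ^*(s,x,b).$$
The best-response value $\bar V=\sup_{x'}V^{x',y}$ satisfies $\bar V\ge V^*$. Its Bellman equation therefore gives
$$0\le\bar V(s)-\max_aQ^*(s,a,y)\le\gamma\|\bar V-V^*\|_\infty.$$
Together with the same bound for player 2, this yields
$$\Delta_\pi(s)\le\mathrm{Gap}_\pi(s)\le\frac2{1-\gamma}\|\Delta_\pi\|_\infty.$$
By Assumption 2, $\Delta_\pi(s)\asymp|x-x^*|+|y-y^*|$.

A solution of the matrix games $Q_t$ has $\Delta\le2\|Q_t-Q^*\|_\infty$. This completes part 1.

Since $I_t\in[I_-,I_+]$ for all $t$, we have $c\le\|\zeta_t(s)\|\le C$. Thus $|x_t-x^*|+|y_t-y^*|\ge c\eta$, which proves part 2.

Finally, integrating (2) in logits gives
$$tk\,(\bar y_t-y^*,\;x^*-\bar x_t)=z_t-z_0+O\Big(\int_0^t\|Q_\tau-Q^*\|_\infty d\tau\Big)=O(\eta).$$
This proves part 3. ∎

## E Proofs of the Propositions

**Proof of Proposition 1.** Since $Q_t-Q^*=\gamma\mathbb P(V_t-V^*)$ and $\mathbb P$ is injective, $V_t\to V^*$. As $V_t=Q_t(s,x_t,y_t)$, it follows that $(x_t-x^*)(y_t-y^*)\to0$ at every state.

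Suppose $\pi_t\not\to\pi^*$. Up to exchanging the players, there are a state and times $t_n\to\infty$ with $(x_{t_n},y_{t_n})\to(x^*,y')$ and $y'\ne y^*$. On $[t_n,t_n+1]$, the shifted trajectories converge to the solution of
$$\dot x=kx(1-x)(y-y^*),\qquad\dot y=-ky(1-y)(x-x^*)$$
started at $(x^*,y')$. The product $(x-x^*)(y-y^*)$ must vanish along this solution. But its initial derivative is $kx^*(1-x^*)(y'-y^*)^2\ne0$, a contradiction. ∎

**Proof of Proposition 2.** By (1), every policy pair has $Q^\pi=q^\pi(s)+k^\pi(s)W_{ab}$, where
$$k^\pi=r_1+\gamma\big[(KV^\pi)(f_0+\kappa f_1)-(KV^\pi)(f_0)\big].$$
Since $\|KV^\pi\|_{\mathcal X}\le C$, the function $k^\pi-r_1$ and its first two $\xi$-derivatives are $O(\kappa)$, uniformly in $\pi$. The same holds for the coefficient $k^*$ of $Q^*$.

Let $\Pi(u)$ be the flow (2) for the single matrix $W$, started from uniform play. Then
$$\pi_t(s)=\Pi(\vartheta_t(s)),\qquad\vartheta_t=\int_0^tk^{\pi_\tau}d\tau.$$
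For small $\kappa$ we have $k^*>0$, $\vartheta_t\ge0$, $\partial_\xi\vartheta_t\ge t/(2\Lambda)$ and $|\partial_\xi^2\vartheta_t|\le Ct$.

Put $G(u)=\int_0^u(W(\Pi(u'))-\mathrm{val}\,W)\,du'$. Along $\Pi=(x,y)$, differentiation verifies the usual exponential-weights identity
$$\int_0^uW(x,y)=\log\Big(\frac1{|\mathcal A|}\sum_ae^{\int_0^uW(a,y)}\Big).$$
The right side is at least $u\,\mathrm{val}\,W-\log|\mathcal A|$. The same argument for player 2 gives the matching upper bound, so $|G|\le\log|\mathcal A|$.

Now let $g_t=Q^*(s,\pi_t)-V^*=k^*G'(\vartheta_t)$. By Lemma A.1 and one integration by parts,
$$\|Kg_t\|=\Big\|\int\partial_\xi\Big(\frac{wk^*}{\partial_\xi\vartheta_t}\Big)G(\vartheta_t)\,d\xi\,ds_\perp\Big\|\le\frac{C\log|\mathcal A|}t.$$
Finally, $V_t-V^*=g_t+(Q_t-Q^*)(s,\pi_t)$. By (1),
$$\|Q_t-Q^*\|_\infty\le\gamma\|Kg_t\|+\gamma\|Q_t-Q^*\|_\infty,$$
and rearranging proves the claim. ∎
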